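# Leveraging Scarcity in Linear Contextual Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online resource allocation admits regret bounds that do not grow with the horizon when the rewards and costs of the actions are known. When these must be learned from bandit feedback, the available bounds grow at least logarithmically. We determine when this growth can be avoided in linear contextual bandits with knapsacks and finitely many contexts. We give an algorithm that never exceeds its budgets and has constant regret against the optimal dynamic policy whenever the features used by the optimal fluid plans span the feature space. Conversely, when they do not span it, every consistent algorithm has at least logarithmic regret under Gaussian rewards. For every instance, this characterization holds at all budgets outside finitely many hyperplanes. For instances without ties and with nonsingular consumption noise, it holds at every budget. Since binding constraints enlarge the support of the optimal plan, scarcity can make learning free up to a constant.

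## 1 Introduction

In contextual bandits with knapsacks, a learner repeatedly observes a context, chooses an action, earns a random reward and consumes random amounts of limited resources (Badanidiyuru et al., 2018; Agrawal and Devanur, 2016). Pricing with finite inventory and advertising under budgets are standard examples. In many such problems with known outcome distributions, re-solving a linear program achieves *constant* regret (Jasin and Kumar, 2012; Arlotto and Gurvich, 2019; Bumpensanti and Wang, 2020; Vera and Banerjee, 2021).

This guarantee survives an unknown context distribution (Chen et al., 2021), and also unknown outcomes observed with full information (Chen et al., 2024). Under bandit feedback, however, all the bounds we know of grow at least as $\ln n$ with the horizon $n$. This leaves a basic problem open: *when is constant regret possible if rewards and consumption are both learned from bandit feedback?*

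Without budgets, Papini et al. (2021) answer the corresponding question using the HLS condition of Hao et al. (2020), which asks that the optimal features span the whole space. Their argument is a bootstrap. A logarithmic bound shows that most actions are optimal, these actions alone shrink all confidence intervals, and exploration then stops for good. With budgets, there is no fixed optimal action and no minimum gap. The right mixture depends on the remaining inventory and varies continuously with the unknown consumption, so it is never learned exactly.

In this paper, we show that the bootstrap nevertheless extends to knapsacks. **1)** We formulate the HLS condition for fluid plans. **2)** We introduce an algorithm whose regret is constant under this condition, although it knows neither the rewards, the consumption, nor the context distribution. **3)** We prove that the condition is necessary. Both directions cover degenerate budgets under explicit assumptions, even though the fluid value may then exceed the optimum by order $\sqrt n$.

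**Related work.** Logarithmic bounds without contexts are due to Flajolet and Jaillet (2015), Sankararaman and Slivkins (2021) and Li et al. (2021). Wu et al. (2015) and Vera et al. (2021) obtain logarithmic bounds in special contextual models, and Xu (2026) also studies re-solving with contexts. Ben Yahmed (2026) proves logarithmic regret for general constraints, with $\widetilde O(\sqrt n)$ constraint violation. Feng et al. (2026) measure regret against a satisficing level instead of the optimum. For bounded regret in unconstrained structured bandits, see Lattimore and Munos (2014).

We borrow the optimistic linear program from Agrawal and Devanur (2014). Playing the heaviest action of a plan, and the telescoping argument of App. B, come from the compensated coupling of Vera and Banerjee (2021). Our hindsight benchmarks are related to the partially informed ones of Vera et al. (2021).

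## 2 Preliminaries

Contexts $x_t$ are drawn i.i.d. from a distribution $\rho$ on a finite set $\mathcal X$, with $\rho_{\min}=\min_x\rho(x)>0$. The actions are $0,1,\dots,K$, and $j=(x,a)$ ranges over the $J$ context-action pairs. In round $t$, the learner pulls a pair $j_t=(x_t,a_t)$. It observes only the reward $y_t$ and the consumption $z_t\in[0,1]^m$, drawn independently of the past from a joint law $\nu_{j_t}$.

The reward of $j$ is $1$-subgaussian with mean $\mu_j$. Its mean consumption is $c_j$, the $j$-th column of a matrix $C$. The *null* action $0$ earns and consumes nothing.

A *representation* consists of known features $\phi^i_j\in\mathbb R^{d_i}$, $i=0,\dots,m$, such that
$$\mu_j=\langle\phi^0_j,\theta^0\rangle,\qquad C_{ij}=\langle\phi^i_j,\theta^i\rangle\quad(i\ge1)$$
for unknown parameters $\theta^i$. Features have Euclidean norm at most one and vanish on null pairs. Without loss of generality, $\{\phi^i_j\}_j$ spans $\mathbb R^{d_i}$. We set $d=\max_i d_i$. The representation is *shared* if it does not depend on $i$, as in Agrawal and Devanur (2016).

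The horizon $n$ and the budget $nb$, with $b\in(0,1]^m$, are known. A policy is *safe* if $\sum_tz_t\le nb$ almost surely, and *feasible* if $\sum_t z_t\le nb+\mathbf 1$. The latter includes the usual rule of stopping at the first overflow. Let $\mathrm{Val}=\mathbb E\sum_ty_t$, and let $\mathrm{OPT}_n$ be its supremum over feasible policies that know $(\rho,\nu)$. The regret is $R_n=\mathrm{OPT}_n-\mathrm{Val}$.

At the start of round $t$, there remain $\tau_t=n-t+1$ rounds and a budget $B_t$. We write $b_t=B_t/\tau_t$. Unmarked norms and distances are $\ell_1$. Unless stated otherwise, $O(\cdot)$ and $\Omega(\cdot)$ hide constants that depend only on the *instance* $(\rho,\nu,\phi)$.

Let $(Aw)_x=\sum_aw_{x,a}$. For $q,v\ge0$, the fluid program is
$$F(q,v)=\max\{\mu\cdot w:\ w\ge0,\ Aw=q,\ Cw\le v\}.$$
Its set of optimal *plans* is $W(q,v)$. We abbreviate $f(v)=F(\rho,v)$ and $W(v)=W(\rho,v)$. The dual minimizes $\alpha\cdot q+p\cdot v$ subject to $p\ge0$ and
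$$\Delta_j:=\alpha_x+p\cdot c_j-\mu_j\ge0\qquad\text{for all }j=(x,a).$$

Finally, let $V^i_t=I+\sum_{s<t}\phi^i_{j_s}(\phi^i_{j_s})^{\mathsf T}$, and let $\hat\theta^i_t$ be the corresponding ridge estimate.

**Proposition 1** (Abbasi-Yadkori et al., 2011, Thm. 2). *For each $i$ and $t$, with probability at least $1-\delta$,*
$$\|\hat\theta^i_t-\theta^i\|_{V^i_t}\le\sqrt{2\ln(1/\delta)+d\ln t}+\|\theta^i\|_2 .$$

## 3 Diversity under Budget Constraints

Let $S(b)$ be the set of pairs that have positive weight in some plan of $W(b)$.

**Definition 1.** A representation is *HLS at budget $b$* if
$$\lambda(b):=\max_{w\in W(b)}\ \min_{0\le i\le m}\ \lambda_{\min}\Big(\sum_jw_j\,\phi^i_j(\phi^i_j)^{\mathsf T}\Big)>0 .$$

Since $W(b)$ is convex, this means that $\{\phi^i_j:j\in S(b)\}$ spans $\mathbb R^{d_i}$ for every $i$. With a shared representation, unique optimal actions and ample budgets, it is the usual HLS condition.

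Constraints supply additional diversity. If the primal and dual solutions are unique, the optimal basis is non-degenerate, so $|S(b)|$ equals $|\mathcal X|$ plus the number of binding resources. Thus the condition can hold with a single context and $d\ge2$. This is impossible for an unconstrained bandit with a unique optimal action.

**Example (pricing).** A seller offers one product at prices $0<\pi_1<\dots<\pi_K$. The sale probability is $\theta_1-\theta_2\pi_a\in(0,1)$, with $\theta_2>0$. Up to scaling, consumption has features $(1,\pi_a)$ and revenue has features $\pi_a(1,\pi_a)$. Suppose $b$ lies strictly between the sale probabilities of two consecutive prices, both at least $\theta_1/(2\theta_2)$. Revenue is a strictly concave function of the sale probability, increasing in this range, so the optimal plan mixes these two prices. Hence $\lambda(b)>0$.

We need two more notions. The budget $b$ is *non-degenerate* if the dual at $(\rho,b)$ has a unique solution. For every instance, this holds outside finitely many hyperplanes, and it holds in the example. The instance is *tie-free* if $W(v)$ is a single point $w^\star(v)$ for every $v\ge0$. For a given $C$, this can fail only when $\mu$ lies on one of finitely many hyperplanes. Tie-free instances still have degenerate budgets.

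## 4 Constant Regret with Bandit Feedback

### 4.1 The ROPE Algorithm

Our algorithm is ROPE (*Re-solving with OPtimistic probEs*). Let $\hat\mu_{t,j}$ and $\hat c_{t,j}$ be the ridge predictions. Let $\hat\rho_t$ be the empirical distribution of $x_1,\dots,x_{t-1}$, taken uniform for $t=1$. Define the widths
$$e_{t,j}=\beta_t\max_i\|\phi^i_j\|_{(V^i_t)^{-1}},\qquad\beta_t=2\sqrt{(d+10)\ln(2t)} .$$

> **Algorithm 1 (ROPE).** For $t=1,\dots,n$:
>
> 1. If some coordinate of $B_t$ is below $1$, play the null action and skip the remaining steps. Such a round is *idle*, and all other rounds are *active*.
> 2. Compute a maximizer $\hat w_t$ of $(\hat\mu_t+2e_t)\cdot w$ subject to $w\ge0$, $Aw=\hat\rho_t$ and $\sum_jw_j(\hat c_{t,j}-e_{t,j}\mathbf 1)\le b_t$.
> 3. Let $j^\circ_t$ maximize $\hat w_{t,j}e_{t,j}$, and let $u_t$ be the maximum.
> 4. Observe $x_t$ and draw $\omega_t$ uniformly from $(0,1]$.
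> 5. If $j_t^\circ$ has context $x_t$ and $\omega_t\le u_t^4$, pull $j^\circ_t$ (a *probe*). Otherwise play an action in $\arg\max_a\hat w_{t,(x_t,a)}$.

The program in step 2 is always feasible, by the null action. ROPE does not need to know whether the representation is HLS.

### 4.2 Regret Bound

**Theorem 1.** *Let $b\in[b_0,1]^m$ with $b_0>0$. On every instance, ROPE is safe and $R_n=O(\sqrt n)$. Suppose moreover that at least one of the following holds:*

1. *$b$ is non-degenerate;*
2. *the instance is tie-free;*
3. *consumption is deterministic.*

*Then, with the convention $1/0=\infty$,*
$$R_n=O\Big(1+\ln\min\Big\{n,\frac1{\lambda(b)}\Big\}\Big).$$
*In particular, $\sup_nR_n<\infty$ if the representation is HLS at $b$. The constants depend on the instance and on $b_0$, and in case 1 also on $b$.*

**Proof sketch (full proof in Apps. A–C).** Call a pull *on-plan* if some optimal plan for the remaining budget gives it weight at least $\tau_t^{-1/3}$. A planner with hindsight would almost certainly make such a pull at some later time, so making it now costs nothing. Regret is therefore controlled by the number of off-plan pulls, and the exact mixture need not be learned.

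We then bound this number by the number of pulls whose width exceeds a constant $\varepsilon$. This constant takes the place of the minimum gap, and there are only $O(\ln t)$ such pulls up to time $t$.

Finally, we bootstrap. Because wide pulls are rare, $u_s$ must be small in some early round $s$. Optimism then forces small widths on the optimal plans, and HLS transfers this to every pair. After a time polynomial in $1/\lambda(b)$, all widths are below $\varepsilon$, except with summable probability.

**Comparison with existing bounds.** Chen et al. (2024) assume a unique, non-degenerate fluid solution. They obtain $O(1)$ regret with full information and $O(\ln n)$ with partial feedback that is still richer than ours. The bounds of Li et al. (2021) and Ben Yahmed (2026) remain logarithmic on HLS instances. On those instances, Theorem 1 removes the dependence on $n$, with hard budgets and bandit feedback.

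### 4.3 Necessity of the Condition

Consider a shared representation. Let the reward of each non-null pair be $\mathcal N(\mu_j,1)$, independent of its consumption. Fix $\rho$, $b$ and the consumption laws. An algorithm is *consistent* if it is feasible and, for every $\theta^0\in\mathbb R^d$, there is $\gamma<1$ such that $R_n=O(n^\gamma)$. It may know everything except $\theta^0$.

**Theorem 2.** *In this setting, suppose that either*

1. *$b$ is non-degenerate; or*
2. *the instance is tie-free and the consumption of every non-null pair has nonsingular covariance.*

*If $\lambda(b)=0$, every consistent algorithm satisfies $\liminf_nR_n/\ln n>0$.*

The proof is in App. D. The degenerate case needs a separate argument. Near-optimal policies then use pairs outside $S(b)$ to correct random fluctuations of the inventory, so exploring those pairs might be free. We show that the learner must explore before it knows which correction will be needed.

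ROPE is consistent by Theorem 1, which gives the characterization.

**Corollary 1.** *In either case of Theorem 2, some consistent algorithm has bounded regret if and only if the representation is HLS at $b$. When it is, ROPE is such an algorithm.*

## 5 Conclusion

Constant regret under bandit feedback is governed by the span of the features that the optimal plans use. This settles the question for every finite-context instance at almost every budget, and at all budgets for tie-free instances with nonsingular consumption noise.

Some exceptional cases remain. If a degenerate budget, ties and random consumption occur together, we prove only $O(\sqrt n)$ regret. We do not prove necessity at degenerate budgets with ties or singular noise. Our constants depend on the number of pairs and on the conditioning of the fluid program, and we have not optimized them.

# Appendix

## A Sensitivity of the Fluid Program

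For $w\ge0$, let $\mathrm{viol}(w;q,v)=\|Aw-q\|+\|(Cw-v)_+\|$. Let $c_{\min}$ be the smallest positive entry of $C$, or $1$ if there is none.

**Lemma 1.** *There is $H\ge1$ such that the following hold with $\Lambda=1+H\|\mu\|_\infty$, for all nonnegative $w,q,v,q',v'$.*

- *(a) $\mathrm{dist}(w,W(q,v))\le H[\mathrm{viol}(w;q,v)+(F(q,v)-\mu\cdot w)_+]$.*
- *(b) $\mu\cdot w\le F(q,v)+(\Lambda-1)\,\mathrm{viol}(w;q,v)$.*
- *(c) If $r=\|(q,v)-(q',v')\|$, then $|F(q,v)-F(q',v')|\le(\Lambda-1)r$, and every point of $W(q,v)$ is within $H\Lambda r$ of $W(q',v')$.*

*Proof.* Hoffman (1952) proved that the distance to a nonempty polyhedron is at most a constant times the total violation of its inequalities. The constant depends only on the coefficient matrix. Applying this to $\{w\ge0,\ Aw=q,\ Cw\le v,\ \mu\cdot w\ge F(q,v)\}$ gives (a).

For (b), we may assume $\mu\cdot w\ge F(q,v)$. Combine (a) with $\mu\cdot w-F(q,v)\le\|\mu\|_\infty\mathrm{dist}(w,W(q,v))$.

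For (c), any $w\in W(q,v)$ has $\mathrm{viol}(w;q',v')\le r$. Part (b) and symmetry give the first claim, and (a) gives the second. ∎

Applying (b) to the expected pull counts of a feasible policy yields
$$\mathrm{OPT}_n\le nf(b)+m\Lambda.\tag{1}$$
By (c), $\lambda(\cdot)$ is $H\Lambda$-Lipschitz. By duality, $F(q,v)$ is the minimum of $\alpha\cdot q+p\cdot v$ over finitely many dual vertices. Near $(\rho,b)$, only the vertices that are optimal at $(\rho,b)$ matter. In particular, $F$ is linear near $(\rho,b)$ when $b$ is non-degenerate.

## B Regret and Off-Plan Rounds

Round $t$ is *on-plan* if some $w\in W(b_t)$ has $w_{j_t}\ge\tau_t^{-1/3}$. Let $M$ be the number of other rounds. Let $N_t\in\mathbb N^J$ count the pulls before round $t$, and let $q_t$ be the empirical distribution of the remaining contexts $x_t,\dots,x_n$.

Draw in advance an i.i.d. stack of outcomes for each pair. The $l$-th pull of $j$ reads the $l$-th entry of its stack, whose consumption is $z_{j,l}$. For $N\in\mathbb N^J$, define
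$$\xi(N)=\sum_j\sum_{l\le N_j}(z_{j,l}-c_j),\qquad G(N)=\mu\cdot N-\Lambda\|(CN+\xi(N)-nb)_+\|.$$
Let $G^\star=\max\{G(N):N\in\mathbb N^J,\ AN=nq_1\}$. Total consumption equals $CN_{n+1}+\xi(N_{n+1})$, so every feasible policy satisfies
$$\mu\cdot N_{n+1}\le G(N_{n+1})+m\Lambda\le G^\star+m\Lambda.\tag{2}$$

**Lemma 2.** *Every safe policy satisfies the following, uniformly in $n$ and $b\ge0$.*

- *(a) $nf(b)-\mathrm{Val}\le O(\mathbb EM+\sqrt n)$.*
- *(b) If $F$ is linear on a ball of radius $r$ around $(\rho,b)$ contained in the nonnegative orthant, then $nf(b)-\mathrm{Val}\le O(\mathbb EM+1+ne^{-\Omega(nr^2)})$.*
- *(c) If consumption is deterministic, then $R_n\le O(\mathbb EM+1)$.*
- *(d) If the instance is tie-free, then both $\mathbb EG^\star-\mathrm{Val}$ and $R_n$ are at most $O(\mathbb EM+1)$.*

*Proof.* Besides $G$, we use a version in which the noise is frozen. For real vectors $N$, let
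$$\tilde G(N)=\mu\cdot N-\Lambda\|(CN+\xi(N_{n+1})-nb)_+\|.$$
Let $\Psi$ be either $G$ on integer vectors or $\tilde G$ on real vectors, and set
$$\Psi_t=\max\{\Psi(N):N\ge N_t,\ AN=nq_1\}.$$
Safety gives $\Psi_{n+1}=\mu\cdot N_{n+1}$. Hence $\mathbb E\Psi_1-\mathrm{Val}=\sum_t\mathbb E[\Psi_t-\Psi_{t+1}]$.

Take a maximizer $N$ for $\Psi_t$. The surplus $N-N_t$ has mass at least one in context $x_t$. Moving at most one unit of it to $j_t$ makes $N$ admissible for $\Psi_{t+1}$. Therefore
$$\Psi_t-\Psi_{t+1}\le(2\|\mu\|_\infty+m\Lambda)\,\mathbb 1\{\text{no maximizer has }N_{j_t}\ge N_{t,j_t}+1\}.$$
We show below, for $\tilde G$ in general and for $G$ in the tie-free case, that the probability that round $t$ is on-plan and this indicator equals one is $O(e^{-\Omega(\tau_t^{1/3})})$. Summing over $t$ then gives
$$\mathbb E\Psi_1-\mathrm{Val}\le O(\mathbb EM+1).\tag{3}$$
Throughout, write $\tau=\tau_t$ and $N=N_t+\tau w$, so that $w\ge0$ and $Aw=q_t$.

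**The case $\Psi=\tilde G$.** Set
$$\zeta_t=\frac1\tau\sum_{s\ge t}(z_s-c_{j_s}),\qquad v=b_t-\zeta_t,\qquad D_t=\|q_t-\rho\|+\|\zeta_t\|.$$
Since $Cw\ge0$,
$$\tilde G(N)=\mu\cdot N_t+\tau\big[\mu\cdot w-\Lambda\|(Cw-v_+)_+\|-\Lambda\|v_-\|\big].$$
By Lemma 1(b), every $w\in W(q_t,v_+)$ is a maximizer. If the round is on-plan, Lemma 1(c) provides one with $w_{j_t}\ge\tau^{-1/3}-H\Lambda D_t$. By Azuma's inequality, this is at least $1/\tau$ except with probability $O(e^{-\Omega(\tau^{1/3})})$. This proves (3).

At $t=1$, the same formula gives $|\Psi_1-nf(b)|=O(nD_1)$, and (a) follows. In (b), on $\{D_1\le r\}$ the difference $\Psi_1-nf(b)$ equals a fixed linear function of the centered vector $n(q_1-\rho,\zeta_1)$. On the complement, both quantities are $O(n)$, so Azuma's inequality proves (b). In (c), $\Psi_1=nF(q_1,b)$. By Lemma 1(b), every feasible policy has $\mu\cdot N_{n+1}\le\Psi_1+m\Lambda$, which proves (c).

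**The case $\Psi=G$.** Set
$$D'_t=\|q_t-\rho\|+\frac J\tau+\frac1\tau\sum_j\max_{l\le\tau}\Big\|\sum_{l'=1}^{l}(z_{j,N_{t,j}+l'}-c_j)\Big\|.$$
Given the past, the unread entries are independent with their original laws. The maximal Hoeffding inequality therefore applies to each term of the sum.

Let $s=\|(Cw-b_t)_+\|$ and $g=f(b_t)-\mu\cdot w+\Lambda s$. Then
$$G(N)=\mu\cdot N_t+\tau[f(b_t)-g\pm O(D'_t)].$$
Round a point of $\tau W(q_t,b_t)$ to integers, preserving its total in each context. Together with Lemma 1(c), this shows $\Psi_t\ge\mu\cdot N_t+\tau[f(b_t)-O(D'_t)]$. Thus $\tau g\le\Psi_t-G(N)+O(\tau D'_t)$.

By Lemma 1(b), both $s$ and $(f(b_t)-\mu\cdot w)_+$ are at most $g+\Lambda D'_t$. Lemma 1(a) now gives, for every admissible $N$,
$$\|N-N_t-\tau w^\star(b_t)\|\le O\big(\Psi_t-G(N)+\tau D'_t\big).\tag{4}$$
In an on-plan round, every maximizer therefore has $w_{j_t}\ge\tau^{-1/3}-O(D'_t)$. This is at least $1/\tau$ except with probability $O(e^{-\Omega(\tau^{1/3})})$. Hence (3) holds with $\Psi_1=G^\star$, and (2) completes (d). ∎

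**The informed policy.** Suppose the instance is known. While $\tau_t\ge(K+1)/(\rho_{\min}c_{\min})$, choose $w\in W(b_t)$ and play its heaviest action in context $x_t$. Afterwards, play the null action.

In the first phase, $w_{j_t}\ge\rho_{\min}/(K+1)$. If $j_t$ can consume resource $i$, then $B_{t,i}\ge\tau_tw_{j_t}c_{\min}\ge1$. This policy is therefore safe and has $M=O(1)$, for every initial budget. We use it in App. D.

## C Constant Regret with an HLS Representation

Constants in this section may also depend on $b_0$. Let $\mathcal G_t$ be the event that $\|\hat\rho_t-\rho\|\le t^{-1/3}$ and, for every $j$,
$$|\hat\mu_{t,j}-\mu_j|\le e_{t,j},\qquad\|\hat c_{t,j}-c_j\|_\infty\le e_{t,j}.$$
For large $t$, $\beta_t$ exceeds the radius of Proposition 1 with $\delta=t^{-5}$. Together with Hoeffding's inequality, this gives $\mathbb P(\mathcal G_t^c)=O(t^{-5})$.

### C.1 The Optimistic Plan

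**Lemma 3.** *There is a constant $\Gamma\ge1$ such that, in every active round in which $\mathcal G_t$ holds and $t^{-1/3}\le\rho_{\min}/2$,*
$$\mathrm{dist}(\hat w_t,W(b_t))\le\Gamma(u_t+t^{-1/3}),\qquad\lambda(b_t)\max_je_{t,j}\le\Gamma(u_t+t^{-1/3}).$$

*Proof.* Take any $w\in W(b_t)$. Multiply its weights in context $x$ by $\min\{1,\hat\rho_t(x)/\rho(x)\}$. Then add mass to null pairs to obtain $w'$ with $Aw'=\hat\rho_t$.

On non-null pairs, $w/2\le w'\le w$, and the total decrease is at most $t^{-1/3}$. In particular, $w'$ is feasible in step 2 of ROPE. Since $\mu+e_t\le\hat\mu_t+2e_t\le\mu+3e_t$ and $e_t\cdot\hat w_t\le Ju_t$,
$$\mu\cdot\hat w_t+3Ju_t\ge(\mu+e_t)\cdot w'\ge f(b_t)-\|\mu\|_\infty t^{-1/3}+\tfrac12e_t\cdot w .$$
Moreover, $\mathrm{viol}(\hat w_t;\rho,b_t)\le t^{-1/3}+2mJu_t$. Lemma 1(a) gives the first claim, and Lemma 1(b) gives $e_t\cdot w=O(u_t+t^{-1/3})$.

If $\lambda(b_t)>0$, choose $w$ attaining it and let $\Sigma^i=\sum_jw_j\phi^i_j(\phi^i_j)^{\mathsf T}$. For every pair $k$,
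$$\phi^i_k=\sum_jw_j\,\langle\phi^i_j,(\Sigma^i)^{-1}\phi^i_k\rangle\,\phi^i_j .$$
Each inner product is at most $1/\lambda(b_t)$ in absolute value. The triangle inequality yields $e_{t,k}\le e_t\cdot w/\lambda(b_t)$. ∎

### C.2 From Off-Plan Rounds to Wide Pulls

Define
$$h=\frac{\rho_{\min}}{4(K+1)},\qquad\varepsilon=\frac h{2\Gamma},\qquad U=\#\{t\le n:e_{t,j_t}>\varepsilon\}.$$

**Lemma 4.** *ROPE satisfies $\mathbb EM=O(1+\mathbb EU)$.*

*Proof.* Let $\delta_t=t^{-1/3}+\tau_t^{-1/3}$. Call an active round *clean* if both of the following hold:

- $\mathcal G_t$ holds, $\delta_t\le\varepsilon$ and $u_t\le\varepsilon$;
- if the round is a probe, then $u_t\ge\delta_t$ and $e_{t,j_t}\le\varepsilon$.

**Clean rounds.** Let $w$ be a point of $W(b_t)$ closest to $\hat w_t$. If the round is not a probe, then $\hat w_{t,j_t}\ge\hat\rho_t(x_t)/(K+1)\ge2h$. If it is a probe, then $\hat w_{t,j_t}=u_t/e_{t,j_t}\ge u_t/\varepsilon$. Lemma 3 gives
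$$w_{j_t}\ge\begin{cases}2h-2\Gamma\varepsilon=h&\text{if the round is not a probe},\\ u_t/\varepsilon-2\Gamma u_t\ge u_t&\text{if it is a probe.}\end{cases}\tag{5}$$
Both bounds are at least $\delta_t$, so clean rounds are on-plan.

**Other active rounds.** Let $I$ be their number. The expected number of rounds in which $\mathcal G_t$ fails or $\delta_t>\varepsilon$ is $O(1)$. The expected number of probes with $u_t<\delta_t$ is at most $\sum_t\delta_t^4=O(1)$. Probes with $e_{t,j_t}>\varepsilon$ are counted by $U$.

Finally, $u_t$ is determined by the past. If $u_t>\varepsilon$, a probe occurs with conditional probability at least $\rho_{\min}\varepsilon^4$, and its width is at least $u_t$. The expected number of such rounds is thus at most $\mathbb EU/(\rho_{\min}\varepsilon^4)$. Hence $\mathbb EI=O(1+\mathbb EU)$.

**Idle rounds.** These are the last $T$ rounds, for some $T\ge0$. Suppose $T\ge1$, and let $i$ be a resource whose budget fell below one. Put $\kappa=\min\{b_0,hc_{\min}^2\}$. The initial budget is at least $\kappa T$, and each round consumes at most one unit. Therefore at least $\kappa T-2$ active rounds have both $B_{t,i}<\kappa T$ and $z_{t,i}>0$.

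In such a round, almost surely $C_{ij_t}\ge c_{\min}$, and $\tau_t>T$. Every $w\in W(b_t)$ thus satisfies
$$w_{j_t}<\frac{\kappa T}{c_{\min}\tau_t}<h.$$
By (5), if the round is clean, it is a probe with $u_t<\kappa T/(c_{\min}\tau_t)$. It follows that $\kappa T-2\le I+Q(T)$, where
$$Q(k)=\#\Big\{t:\ \tau_t>k,\ \omega_t\le\Big(\frac{\kappa k}{c_{\min}\tau_t}\Big)^4\Big\}$$
and the coins $\omega_t$ are drawn in advance for all rounds.

For fixed $k$, $Q(k)$ is a sum of independent indicators with mean at most $(\kappa/c_{\min})^4k/3\le\kappa k/4$. Chernoff's bound gives $\mathbb P(Q(k)\ge\kappa k/2)\le e^{-\kappa k/12}$. If $Q(T)<\kappa T/2$, then $T\le2(I+2)/\kappa$. Hence
$$\mathbb ET\le\frac{2(\mathbb EI+2)}\kappa+\sum_{k\ge1}ke^{-\kappa k/12}.$$
Since $M\le I+T$, the lemma follows. ∎

### C.3 The Bootstrap

**Lemma 5.** *$\mathbb EU=O(1+\ln\min\{n,1/\lambda(b)\})$.*

*Proof.* Since $V^i_s\succeq N_{s,j}\phi^i_j(\phi^i_j)^{\mathsf T}$, we have $e_{s,j}\le\beta_s/\sqrt{N_{s,j}}$. Thus, for every $u>0$,
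$$\#\{s\le t:e_{s,j_s}>u\}\le J(1+\beta_t^2/u^2).\tag{6}$$
In particular, $U=O(1+\ln n)$.

Now suppose $\lambda=\lambda(b)>0$, and put $u=\varepsilon\lambda/(8\Gamma)$. Let $t_0$ be a sufficiently large constant multiple of $\lambda^{-13}$. Fix $t$ with $t_0\le t\le n$, and consider the window of rounds $\sqrt t\le s<2\sqrt t$.

The window contains at least $\sqrt t/2$ rounds, all before $t$. They are all active, because $B_{s,i}\ge nb_0-2\sqrt n\ge1$. They satisfy $s^{-1/3}\le u$. They also satisfy $\|b_s-b\|\le4m/\sqrt n$, so $\lambda(b_s)\ge\lambda/2$.

Suppose some $s$ in the window has $u_s\le u$ and that $\mathcal G_s$ holds. Lemma 3 gives $\max_je_{s,j}\le4\Gamma u/\lambda=\varepsilon/2$. The design matrices increase with time and $\beta_t\le\sqrt2\beta_s$, so $\max_je_{t,j}<\varepsilon$.

It remains to bound the probability that $u_s>u$ throughout the window. Let $X_s=\mathbb 1\{u_s\le u\text{ or }e_{s,j_s}>u\}$. By the probing rule, its conditional mean given the past is at least $\rho_{\min}u^4$. Summing over the window,
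$$\mathbb E\exp\Big(-\sum_sX_s\Big)\le\exp(-\rho_{\min}u^4\sqrt t/4).$$
If $u_s>u$ throughout, then (6) bounds $\sum_sX_s$. By Markov's inequality, this event has probability at most
$$\exp\big(J(1+\beta_t^2/u^2)-\rho_{\min}u^4\sqrt t/4\big)\le t^{-2}.$$
The last step holds for $t\ge t_0$, because $\sqrt t/\ln t=\Omega(t^{6/13})$.

A union bound over the events $\mathcal G_s^c$ in the window now gives $\mathbb P(\max_je_{t,j}>\varepsilon)=O(t^{-2})$. Rounds after $t_0$ therefore contribute $O(1)$ to $\mathbb EU$. By (6), earlier rounds contribute $O(\ln t_0)$. ∎

**Proof of Theorem 1.** Step 1 makes ROPE safe. Lemmas 4 and 5 give $\mathbb EM=O(1+\ln\min\{n,1/\lambda(b)\})$. Lemma 2(a) and (1) give the $O(\sqrt n)$ bound. Case 1 follows from Lemma 2(b) and (1), case 2 from Lemma 2(d), and case 3 from Lemma 2(c). ∎

## D HLS is Necessary (Proof of Theorem 2)

Here constants may depend on everything except $n$. Write $S=S(b)$, and let $N=N_{n+1}$ be the learner's final counts.

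Since $\lambda(b)=0$, some Euclidean unit vector $\eta$ is orthogonal to the features of $S$. The features of all pairs span $\mathbb R^d$, so after a possible sign change some pair has $\langle\phi_j,\eta\rangle>0$. A plan with small positive weight on that pair and all other weight on null pairs is feasible. Hence, for a large fixed $s$, the reward parameter $\theta^0+s\eta$ has fluid value $f'(b)>f(b)$.

Primes refer to this alternative instance. We have $\mu'=\mu$ on $S$ and $\|\mu'-\mu\|_\infty\le s$. In particular, $W(b)$ and $W'(b)$ are disjoint compact sets.

### D.1 Consistent Algorithms Explore

The second part of the next lemma is a change of measure in the manner of Lai and Robbins (1985).

**Lemma 6.** *There are $\gamma<1$ and $a>0$ with the following properties.*

- *(a) For each $\delta>0$, $\mathbb P(\mathrm{dist}(N/n,W(b))\ge\delta)=O(n^{\gamma-1})$. The same holds for $\mathbb P'$ and $W'(b)$.*
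- *(b) Let $\sigma\le n$ be a stopping time. Let $\mathcal B$ be determined by the first $\sigma$ rounds, with $\mathbb P(\mathcal B)\to1$ and $\mathbb P'(\mathcal B)=O(n^{\gamma-1})$. Then, with $\mathbb P$-probability tending to one, at least $a\ln n$ of these rounds pull a pair outside $S$.*

*Proof.* (a) Let $Y=nf(b)-\mu\cdot N+\Lambda\,\mathrm{viol}(N;n\rho,nb)$. By Lemma 1(b), $Y$ dominates both the violation and $(nf(b)-\mu\cdot N)_+$. Thus $\mathrm{dist}(N,nW(b))\le2HY$.

Feasibility and concentration show that the expected violation is $O(\sqrt n)$. The informed policy and Lemma 2(a) give $\mathrm{OPT}_n\ge nf(b)-O(\sqrt n)$. Hence $\mathbb EY\le R_n+O(\sqrt n)$. Consistency and Markov's inequality prove the claim, and the same argument applies to $\mathbb P'$.

(b) Let $L$ be the likelihood ratio $d\mathbb P/d\mathbb P'$ of the first $\sigma$ rounds. Since rewards are Gaussian, optional stopping gives
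$$\mathbb E'\Big[L^2\exp\Big(-\sum_{t\le\sigma}(\mu_{j_t}-\mu'_{j_t})^2\Big)\Big]=1.$$
Let $\mathcal B_0\subseteq\mathcal B$ be the part on which fewer than $a\ln n$ of these pulls are outside $S$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal B_0)^2\le\mathbb P'(\mathcal B_0)\,\mathbb E'[\mathbb 1_{\mathcal B_0}L^2]=O(n^{\gamma-1+as^2}).$$
This tends to zero for $a=(1-\gamma)/(2s^2)$. ∎

### D.2 Non-Degenerate Budgets

Apply Lemma 6 with $\sigma=n$, taking $\mathcal B$ to be the event that $N/n$ is closer to $W(b)$ than to $W'(b)$. This gives $\sum_{j\notin S}\mathbb EN_j=\Omega(\ln n)$.

The informed policy and Lemma 2(b) give $\mathrm{OPT}_n\ge nf(b)-O(1)$. Applying Lemma 1(a) to $\mathbb EN$, we obtain
$$\sum_{j\notin S}\mathbb EN_j\le H\big[m+(nf(b)-\mathrm{Val})_+\big]\le HR_n+O(1).$$
This proves case 1.

### D.3 Degenerate Budgets

Assume case 2 with $b$ degenerate, and write $w^\star=w^\star(b)$.

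**Step 1: exploration precedes part of the noise.** An optimal dual is determined by $p$, since $\alpha_x=\max_a(\mu_{x,a}-p\cdot c_{x,a})$. Some optimal dual therefore has $p\ne0$, and some resource $i$ satisfies $(Cw^\star)_i=b_i$.

Nonsingular covariance implies $C_{ij}>0$ for every non-null $j$. So a feasible plan other than $w^\star$ must give some non-null pair less weight than $w^\star$ does. By compactness, there is $\delta>0$, with $4\delta\le\min_{j\in S}w^\star_j$, such that
$$\max_{j\text{ non-null}}(w^\star_j-w'_j)\ge4\delta\qquad\text{for all }w'\in W'(b).$$

Let $n_j=\lceil n(w^\star_j-2\delta)\rceil$. Let $\sigma$ be the first round by the end of which every non-null $j\in S$ has been pulled at least $n_j$ times, with $\sigma=\infty$ if there is none. Lemma 6(a) gives $\mathbb P(\sigma\le n)\to1$ and $\mathbb P'(\sigma\le n)=O(n^{\gamma-1})$.

Apply Lemma 6(b) to $\min\{\sigma,n\}$. There are then a non-null $j\in S$ and a pair $k\notin S$ for which the event
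$$\mathcal B=\{\sigma\le n,\ j_\sigma=j,\ N_{\sigma+1,k}\ge(a/J)\ln n\}$$
has probability $\Omega(1)$. These pairs may depend on $n$, but range over a finite set. The event $\mathcal B$ does not depend on the entries of stack $j$ beyond position $n_j$.

**Step 2: a fluctuation that makes $k$ wasteful.** Strict complementarity (Goldman and Tucker, 1956) states that a variable vanishing in all optimal primal solutions has positive reduced cost in some optimal dual. The optimal duals form a bounded polytope, since $\alpha,p\ge0$ and $\rho,b>0$. Choose a vertex $(\alpha,p)$ of it with $\Delta_k>0$.

Projection onto $p$ is injective on this polytope. Hence some $g\in\mathbb R^m$ satisfies $p\cdot g<\tilde p\cdot g$ for every other optimal vertex $(\tilde\alpha,\tilde p)$. After multiplying $g$ by a large constant, we have for all small $r>0$
$$F(q,v)=\alpha\cdot q+p\cdot v\quad\text{whenever}\quad\|(q,v)-(\rho,b+rg)\|\le2r.\tag{7}$$

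Put $\tau=\lceil n^{2/3}\rceil$. On the same contexts and stacks, run a reference policy for $n-\tau$ rounds. Using its own coins, it plays $a$ in context $x$ with probability $w^\star_{x,a}/\rho(x)$. Let $N^\circ$ be its counts and $\mathcal F$ the $\sigma$-field of its history. Its remaining budget is
$$B^\circ=nb-CN^\circ-\xi(N^\circ)=\tau b+(n-\tau)(b-Cw^\star)+\sqrt n\,Y,$$
where $\sqrt n\,Y$ is a sum of $n-\tau$ bounded, centered, i.i.d. vectors. Let $\mathcal E=\{\|Y-g\|\le1\}\in\mathcal F$. We claim that
$$\mathbb P(\mathcal B\cap\mathcal E)=\Omega(1).\tag{8}$$

Consider the block of $\lfloor\delta n\rfloor$ entries of stack $j$ that follow position $n_j$. With probability tending to one, the reference policy reads the entire block. This event depends only on the contexts and its coins. On it,
$$Y=Y_0-n^{-1/2}\sum_{l\in\text{block}}(z_{j,l}-c_j),$$
where $Y_0$ is bounded in probability and does not depend on the block.

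Choose a constant $L_0$ so large that, with probability $\Omega(1)$, $\mathcal B$ holds, the block is read, and $\|Y_0\|\le L_0$. The block is independent of this event and of $Y_0$. Its normalized sum converges to a nonsingular Gaussian. It therefore falls in the unit ball around $Y_0-g$ with probability bounded away from zero, uniformly over $\|Y_0\|\le L_0$. This proves (8).

**Step 3: the loss on $\mathcal E$.** Let $Z=G^\star-G(N)\ge0$. Lemma 2(d) for the informed policy gives $\mathbb EG^\star\le\mathrm{OPT}_n+O(1)$. With (2), this yields
$$\mathbb EZ\le R_n+O(1).\tag{9}$$

Take $r=\sqrt n/\tau$. On $\mathcal E$, the identity in (7) holds on the ball of radius $r$ around $(\rho,b+rY)$. It also holds on the ball of radius $r$ around $(\rho,B^\circ/\tau)$. Indeed, the centers differ by a nonnegative multiple of $b-Cw^\star\ge0$, and this vector is orthogonal to $p$. Moreover, $F$ is nondecreasing in $v$ and never exceeds $\alpha\cdot q+p\cdot v$.

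On $\mathcal E$, complete the reference policy with the informed policy for the last $\tau$ rounds. The combined run respects the budget, so $G^\star$ is at least the sum of its mean rewards. Since $\tau r^2=\Omega(n^{1/3})$, Lemma 2(b) gives, on $\mathcal E$,
$$\begin{aligned}\mathbb E[G^\star\mid\mathcal F]&\ge\mu\cdot N^\circ+\tau\alpha\cdot\rho+p\cdot B^\circ-O(1)\\&=\mathbb E[\alpha\cdot nq_1\mid\mathcal F]+p\cdot(nb-\xi(N^\circ))-O(1).\end{aligned}\tag{10}$$
The equality uses $\Delta=0$ on $S$. For the learner, feasibility gives
$$G(N)\le\mu\cdot N\le\alpha\cdot nq_1+p\cdot(nb+\mathbf 1-\xi(N))-\Delta_kN_k.\tag{11}$$

Let $\tilde N$ be the coordinatewise maximum of $N$ and $N^\circ$. For each pair $j'$ and position $l$, the event $\mathcal E\cap\{N^\circ_{j'}<l\le N_{j'}\}$ does not depend on the $l$-th entry of stack $j'$. Hence $\mathbb E[\mathbb 1_{\mathcal E}(\xi(\tilde N)-\xi(N^\circ))]=0$. Subtracting (11) from (10) on $\mathcal E$, and using $Z\ge0$, we get
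$$\Delta_k\,\mathbb E[\mathbb 1_{\mathcal E}N_k]\le\mathbb EZ+O\big(1+\mathbb E\|\xi(\tilde N)-\xi(N)\|\big).\tag{12}$$

Except with probability $e^{-n^{\Omega(1)}}$, both $nD'_1$ and $\|N^\circ-(n-\tau)w^\star\|$ are at most $n^{3/5}$. In that case, $\|\xi(\tilde N)-\xi(N)\|\le2n^{3/5}$, and this difference vanishes unless $N_{j'}<N^\circ_{j'}$ for some $j'\in S$. Such an inequality forces $\|N-nw^\star\|=\Omega(n^{2/3})$, and hence $Z=\Omega(n^{2/3})$ by (4) with $t=1$. The difference is always $O(n)$, so
$$\mathbb E\|\xi(\tilde N)-\xi(N)\|=O(1+\mathbb EZ).$$

By (9), the right-hand side of (12) is therefore $O(1+R_n)$. By (8), its left-hand side is $\Omega(\ln n)$. This proves case 2. ∎
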